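\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\fA{\mathfrak{A}}
\def\CC{\mathbb{C}}
\def\RR{\mathbb{R}}
\def\HH{\mathbb{H}}
\def\FF{\mathbb{F}}
\def\KK{\mathbb{K}}
\def\NN{\mathbb{N}}
\def\EE{\mathbb{E}}
\def\ff{\varphi}
\def\la{\langle}
\def\ra{\rangle}
\def\tr{\operatorname{tr}}
\def\sa{\mathrm{sa}}

\begin{document}
\sloppy

\title[A de Finetti Theorem for Partial Conjugations]{A de Finetti Theorem for Partial Conjugations:\\ Random Matrices and Freeness\\ from One Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

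\begin{abstract}
We determine all infinite exchangeable sequences of selfadjoint contractions whose joint distribution does not change when one variable is conjugated by $e^h$, for any skew-adjoint real polynomial $h$ in the other variables. They are exactly the mixtures of two kinds of sequences: i.i.d.\ random matrices which are orthogonally, unitarily or symplectically invariant, and free variables with i.i.d.\ random laws. The state is not assumed to be faithful or tracial, and the symmetries form an ordinary group. For copies of a separable unital $C^*$-algebra in place of single variables, tensor powers are the only further kind. For selfadjoint contractions with $h$ restricted to commutators of Jordan polynomials, the only further kinds are isotropic Clifford vectors and fermions.
\end{abstract}

\maketitle

\section{Introduction}

By de Finetti's theorem, the law of an infinite exchangeable sequence of classical random variables is a mixture of i.i.d.\ laws. A symmetry thus produces a notion of independence, together with a complete list of models. We refer to \cite{Kal} for this circle of ideas.

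For noncommuting variables exchangeability is too weak to do the same. It gives a factorization over the tail algebra \cite{Kos,DR}, but no rule for mixed moments. There are two established ways to arrive at a definite answer. One can prescribe the commutation relations in advance, as in St{\o}rmer's theorem on tensor products \cite{Sto} and its fermionic version \cite{CF}. Or one can enlarge the symmetry to a quantum group. K\"ostler and Speicher \cite{KS} showed that, for a faithful normal state, quantum permutations characterize the identically distributed sequences which are free with amalgamation. This has been extended in many directions, see \cite{Cur,BCS,Liu}. (In \cite{Leh}, freeness with amalgamation is derived from exchangeability and a weak form of freeness.)

In these theorems the choice of the relations or of the quantum group selects one kind of independence. What does not appear are the models which connect the classical and the free theory, namely independent invariant $N\times N$ random matrices of arbitrary size. These are classical for $N=1$ and become free as $N\to\infty$ \cite{Voi1}.

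There is, however, a symmetry which all these models share. Let $u$ be a unitary built from the variables $x_j$ with $j\neq i$, and replace $x_i$ by $ux_iu^*$, keeping the other variables fixed. We call this a \emph{partial conjugation}. It does nothing to commuting variables. It preserves the law of independent unitarily invariant matrices, as one sees by conditioning on the $x_j$. And it preserves freeness with respect to a trace. Our main theorem says that these examples, together with their real and quaternionic relatives, are all there is.

\begin{theorem}\label{thm:main}
Let $(x_i)_{i\in\NN}$ be an infinite sequence of selfadjoint contractions in a unital $C^*$-algebra with a state $\ff$. The following are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The joint distribution is invariant under finite permutations, and under each substitution $x_i\mapsto e^hx_ie^{-h}$, where $h$ is a skew-adjoint polynomial with real coefficients in the $x_j$, $j\neq i$.
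\item The joint distribution is a mixture of distributions of the following two kinds.
\begin{itemize}
\item The $x_i$ are i.i.d.\ selfadjoint $N\times N$ random matrices over $\RR$, $\CC$ or $\HH$, whose law is invariant under conjugation by $O(N)$, $U(N)$ or $Sp(N)$, respectively. The state is the expected normalized trace.
\item An i.i.d.\ sequence $(\mu_i)$ of random probability measures on $[-1,1]$ is chosen and, given this sequence, the $x_i$ are free with laws $\mu_i$.
\end{itemize}
\end{enumerate}
The mixing measure, as a measure on distributions, is unique. If complex coefficients are allowed in \textnormal{(a)}, then the equivalence holds with the real and the quaternionic matrices omitted from \textnormal{(b)}.
\end{theorem}

Condition (a) mentions no matrices, no trace and no commutation relations. The traciality of $\ff$, the integer $N$, the three symmetry classes of Dyson \cite{Dys} and freeness all belong to the conclusion. For commuting variables the statement is the classical de Finetti theorem. At the other extreme, for variables which generate a factor, (a) holds if and only if they are free and identically distributed (Corollary \ref{cor:factor}). So freeness can be characterized by invariance under an ordinary group of substitutions. Our theorem does not contain the one of \cite{KS}, since it says nothing about amalgamation over noncommutative algebras.

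We will prove two further versions. Theorem \ref{thm:general} treats copies of an arbitrary separable unital $C^*$-algebra. There the tensor powers of St{\o}mer's theorem appear as a third kind, so that tensor independence and freeness come from the same symmetry. Theorem \ref{thm:jordan} returns to selfadjoint contractions and uses only those $h$ which are commutators of Jordan polynomials. Then isotropic Clifford vectors and fermions join the list.

The closest earlier result known to us is the de Finetti theorem for the braid group of Gabriel \cite[Chapter 8]{Gab}. It concerns classical random elements of a given compact group, which act on each other by conjugation. Our Proposition \ref{prop:typeI} is similar in spirit. Collins, Magee and Puder \cite{CMP} study positive definite functions on free groups which are invariant under all automorphisms. For that discrete symmetry every compact group and every characteristic subgroup gives an example, in contrast with the short list above.

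The proof follows the type decomposition of the von Neumann algebra generated by the sequence. The properly infinite part forces commutation, the finite type I part gives random matrices, and the type II$_1$ part splits into a commuting and a free piece. Section 2 contains the definitions and the general theorem. Section 3 proves the easy implication and uniqueness. Section 4 introduces the von Neumann algebra, and Section 5 proves the converse implication. Section 6 treats the weaker symmetry, and ends with an example showing that no finite number of variables suffices.

\section{Preliminaries}

\subsection{Distributions of sequences}
Fix a separable unital $C^*$-algebra $A$. Let $\fA$ be the universal unital free product of copies $A_1,A_2,\dots$ of $A$, and write $a^{(i)}\in A_i$ for the copy of $a\in A$. The elements of the algebra generated by the $A_i$ are called \emph{polynomials}. For $I\subset\NN$ let $\fA_I$ be the $C^*$-algebra generated by the $A_i$ with $i\in I$. We put $I^c=\NN\setminus I$ and $i^c=\NN\setminus\{i\}$.

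A sequence of unital $*$-homomorphisms from $A$ into a $C^*$-algebra with a state induces a state on $\fA$, its \emph{joint distribution}. We will work directly with states on $\fA$. Sequences of selfadjoint contractions correspond to $A=C[-1,1]$.

A state $\ff$ is \emph{exchangeable} if it is invariant under finite permutations of the copies. For every infinite $K\subset\NN$, and any enumeration of $K$, its restriction to $\fA_K$ is then a copy of $\ff$. We call $\ff$ a \emph{mixture} of states from some class if $\ff(w)=\EE[\chi(w)]$ for all $w\in\fA$, where $\chi$ is a random state which almost surely belongs to that class.

We use the classical de Finetti theorem in the following form \cite{Kal}. Let $\omega,X_1,X_2,\dots$ be random elements of compact metrizable spaces, whose joint law is invariant under finite permutations of the $X_i$. Then the empirical measures of the $X_i$ converge almost surely to a random measure $\Lambda$, and given $(\omega,\Lambda)$ the $X_i$ are i.i.d.\ with law $\Lambda$.

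Recall also that unital subalgebras are \emph{free} with respect to a state if the state vanishes on every product of centered elements in which neighbors come from different subalgebras. A free product of traces is a trace, and a family is free as soon as each member is free from the algebra generated by the others; see \cite{VDN}.

\subsection{Partial conjugations}
We treat real and complex coefficients together. Let $\KK$ be $\RR$ or $\CC$. If $\KK=\RR$, we assume that $A$ carries a \emph{conjugation} $a\mapsto\bar a$, that is, a conjugate-linear multiplicative involution which commutes with $*$. It extends to $\fA$, and $A^\RR$, $\fA_I^\RR$ denote the fixed points in $A$, $\fA_I$. If $\KK=\CC$, no conjugation is needed, and we put $A^\CC=A$, $\fA_I^\CC=\fA_I$. An element $h$ is \emph{skew} if $h^*=-h$.

\begin{definition}
For $i\in\NN$ and skew $h\in\fA_{i^c}^\KK$, the \emph{partial conjugation} $\alpha_{i,h}$ is the automorphism of $\fA$ given by
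$$\alpha_{i,h}(a)=e^hae^{-h}\quad(a\in A_i),\qquad \alpha_{i,h}(y)=y\quad(y\in\fA_{i^c}).$$
A state on $\fA$ is \emph{$\KK$-invariant} if it is exchangeable and invariant under all these automorphisms.
\end{definition}

For $A=C[-1,1]$ with its usual conjugation this is condition (a) of Theorem \ref{thm:main}, because the polynomials in the $x_j$, $j\neq i$, with coefficients in $\KK$ are norm dense in $\fA_{i^c}^\KK$.

\subsection{The basic distributions}
For $\FF=\RR,\CC,\HH$ let $G$ be $SO(N)$, $U(N)$, $Sp(N)$, respectively. This is the set of exponentials of the skew elements of $M_N(\FF)$. We embed $M_N(\FF)$ into $M_n(\CC)$ in the usual way, with $n=N$, $N$, $2N$.

\begin{definition}\label{def:basic}
The following states on $\fA$ are called \emph{basic}.

1) \emph{Tensor distributions}: the states $\omega^{\otimes\NN}$, pulled back from the infinite tensor product, where $\omega$ is a state on $A$.

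2) \emph{Matrix distributions}: choose $N\in\NN$ and $\FF$, with $\FF=\CC$ if $\KK=\CC$. Let $X_i:A^\KK\to M_N(\FF)$ be i.i.d.\ random unital $\KK$-linear $*$-homomorphisms, whose law is invariant under conjugation by $G$. They define a random representation $X:\fA\to M_n(\CC)$. The state is $w\mapsto\EE[\omega(X(w))]$, where $\omega$ is an extreme $G$-invariant state on $M_n(\CC)$.

3) \emph{Free distributions}: the states $w\mapsto\EE[(\tau_1*\tau_2*\cdots)(w)]$, where the $\tau_i$ are i.i.d.\ random tracial states on $A$.
\end{definition}

In 2) the group $G$ acts irreducibly on $\CC^n$, so that $\omega$ is the normalized trace $\tr$, with the one exception $G=SO(2)$. In that case $\omega$ is the vector state of one of the two common eigenvectors of $G$.

\begin{theorem}\label{thm:general}
Let $A$ be a separable unital $C^*$-algebra, with a conjugation if $\KK=\RR$. A state on $\fA$ is $\KK$-invariant if and only if it is a mixture of basic distributions. The basic distributions form a weak$^*$ compact set, and the mixing measure on this set is unique.
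\end{theorem}

\subsection{Real von Neumann algebras}
From now on ``weak'' refers to the $\sigma$-weak topology. Let $M$ be a von Neumann algebra on a separable Hilbert space. Let $R$ be either the real algebra of fixed points of a conjugation of $M$ (if $\KK=\RR$), or $M$ itself (if $\KK=\CC$). Equivalence of projections is understood inside $R$. We need three standard facts; for the real case see \cite{Li,ARU}.
\begin{enumerate}[label=(R\arabic*)]
\item If $M$ is properly infinite, then $1$ is the sum of an infinite sequence of projections of $R$ which are equivalent to $1$. In particular $R\cong M_2(R)$.
\item If $M$ is of type II$_1$, then every projection of $R$ is the sum of two equivalent projections of $R$.
\item If $M$ is finite of type I, then $R$ is a direct sum of algebras $L^\infty(\Omega_{N,\FF},M_N(\FF))$, and the summand for each pair $(N,\FF)$ is uniquely determined. If $\KK=\CC$, only $\FF=\CC$ occurs and the isomorphism is complex linear.
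\end{enumerate}
In the first two cases $R$ contains a unital copy of $M_d(\RR)$ for each power $d$ of $2$. We also note that $R$ is the closed real span of its unitaries. Indeed, skew elements are limits of $(e^{th}-1)/t$, and selfadjoint ones are covered by the spectral theorem.

\begin{lemma}\label{lem:skew}
If $M$ is properly infinite or of type II$_1$, then $R$ is generated as a ring by its skew elements.
\end{lemma}

\begin{proof}
Take $4\times4$ matrix units $e_{kl}$ in $R$. For distinct $k,l,m$ and $r\in e_{kk}Re_{ll}$ we have
$$r=(re_{lm}-e_{ml}r^*)(e_{ml}-e_{lm}).$$
The elements of $e_{kk}Re_{kk}$ are products of such off-diagonal elements.
\end{proof}

\section{The basic distributions\\ are invariant under partial conjugations}

Call a state $\chi$ on $\fA$ \emph{dissociated} if $\chi(ww')=\chi(w)\chi(w')$ whenever $w\in\fA_I$ and $w'\in\fA_{I^c}$.

\begin{proposition}\label{prop:easy}
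Every basic distribution is $\KK$-invariant and dissociated.
\end{proposition}

\begin{proof}
Exchangeability is clear. Fix $i$ and a skew $h\in\fA_{i^c}^\KK$, and put $u=e^h$.

In the tensor product $u$ commutes with $A_i$, and both claims are obvious.

For a matrix distribution, $X(u)$ lies in $G$ and is a function of the $X_j$ with $j\neq i$. Given these, $X(u)X_iX(u)^*$ has the same law as $X_i$. This proves invariance. By independence, $\EE[X(ww')]=\EE[X(w)]\,\EE[X(w')]$. Both factors lie in the commutant of $G$, on which $\omega$ is multiplicative.

Finally, let $\tau$ be a free product of traces. Since $\tau$ is invariant under $\operatorname{Ad}u$, the algebra $uA_iu^*$ is free from $u\fA_{i^c}u^*=\fA_{i^c}$, and $\tau(uau^*)=\tau(a)$. Freeness determines the joint distribution from the two marginals, so $\tau\circ\alpha_{i,h}=\tau$. Moreover $\tau(ww')=\tau(w)\tau(w')$, and if the $\tau_i$ are independent then so are these two factors.
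\end{proof}

\begin{proposition}\label{prop:unique}
A probability measure $m$ on the compact set of dissociated exchangeable states is determined by its barycenter $\ff$.
\end{proposition}

\begin{proof}
Let $w_1,\dots,w_r$ be polynomials. Rename their indices so as to get polynomials $w_1',\dots,w_r'$ in disjoint sets of variables. Then
$$\int\chi(w_1)\cdots\chi(w_r)\,dm(\chi)=\ff(w_1'\cdots w_r').$$
By the Stone--Weierstrass theorem these integrals determine $m$.
\end{proof}

\section{Properties of the von Neumann algebra\\ of an invariant sequence}

In this section and the next, $\ff$ is a $\KK$-invariant state.

\begin{notation}
If $\KK=\CC$ put $\psi=\ff$. If $\KK=\RR$ put $\psi(w)=\frac12\bigl(\ff(w)+\overline{\ff(\bar w)}\bigr)$; this is again $\RR$-invariant. Let $H$ be the GNS space of $\psi$ and $\xi_0$ its cyclic vector. We suppress the representation from the notation. Let $M$ and $M_I$ be the von Neumann algebras on $H$ generated by $\fA$ and $\fA_I$, and let $Z$ be the center of $M$.

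If $\KK=\RR$, the antiunitary $w\xi_0\mapsto\bar w\xi_0$ extends the conjugation to $M$, and $R$ denotes its fixed points. If $\KK=\CC$ we put $R=M$. In both cases $R_I=R\cap M_I$.
\end{notation}

The skew polynomials in $\fA_I^\KK$ are weakly dense in the skew part of $R_I$. Since $\ff\le2\psi$, the state $\ff$ extends to a normal state on $M$, and it agrees with $\psi$ on the selfadjoint part $R_\sa$ of $R$. The state $\psi$ is faithful on $Z$, but need not be faithful on $M$.

An \emph{$i$-word} is an expression $w=y_0a_1y_1\cdots a_my_m$ with $a_k\in A_i$ and $y_k\in M_{i^c}$. We write $w=l_ka_kr_k$, where $l_k$ and $r_k$ are the parts to the left and to the right of $a_k$, and put
$$\delta_h(w)=\sum_{k=1}^m l_k\,[h,a_k]\,r_k.$$

\begin{lemma}\label{lem:extend}
For each skew $h\in R_{i^c}$ there is an automorphism $\alpha_{i,h}$ of $M$ which is $\operatorname{Ad}e^h$ on $A_i$ and the identity on $M_{i^c}$. Finite permutations also extend to automorphisms of $M$. All these automorphisms preserve $R$, $\ff$ and $\psi$.
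\end{lemma}

\begin{proof}
If $h$ and the $y_k$ come from $\fA_{i^c}^\KK$ and $\fA_{i^c}$, then differentiating the invariance under $\alpha_{i,th}$ gives
\begin{equation}\label{eq:inf}
\ff(\delta_h(w))=\psi(\delta_h(w))=0.
\end{equation}
These expressions are linear and weakly continuous in $h$ and in each $y_k$. So \eqref{eq:inf} holds for all skew $h\in R_{i^c}$ and all $i$-words. The factors $e^{\pm th}$ can now be absorbed into the $y_k$, and we see that
$$t\mapsto\ff(y_0\,e^{th}a_1e^{-th}\,y_1\cdots e^{th}a_me^{-th}\,y_m)$$
has derivative zero everywhere. The same is true for $\psi$. Thus conjugating $A_i$ by $e^h$ gives a sequence with the same distributions under $\ff$ and $\psi$, and this sequence still generates $M$. The uniqueness of the GNS representation yields the automorphism. It preserves $R$ because $e^h\in R$. The same uniqueness argument applies to permutations.
\end{proof}

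We call these automorphisms of $M$ the \emph{symmetries}. Suppose that $z\in Z\cap R$ is a nonzero projection fixed by all symmetries. Then $\ff(z\,\cdot)/\ff(z)$ is a $\KK$-invariant state, and its associated algebras are $zM$ and $zR$. A partition of $1$ into such projections writes $\ff$ as a convex combination of these states. The projections of the type decomposition, refined by (R3), are of this kind. So in proving Theorem \ref{thm:general} we may assume that $M$ is properly infinite, or that $R\cong L^\infty(\Omega,M_N(\FF))$, or that $M$ is of type II$_1$.

\begin{lemma}\label{lem:compress}
Let $M$ be properly infinite or of type II$_1$. For $y\in\fA_I$ and $w,w'\in\fA_{I^c}$ we have $\psi(wyw')=\psi(ww'y)$. If $y\ge0$, then $\psi(w^*yw)\le\|w\|^2\psi(y)$.
\end{lemma}

\begin{proof}
By norm continuity we may take $I$ finite. Let $H_0$ be the closure of $\fA_{I^c}\xi_0$, and let $T$ be the compression of $y$ to $H_0$. For skew $h\in\fA_{I^c}^\KK$, the product of the $\alpha_{i,th}$ over $i\in I$ fixes $\fA_{I^c}$ and sends $y$ to $e^{th}ye^{-th}$. Hence $T$ commutes with $e^{th}$, and so with $h$. The representation of $\fA_{I^c}$ on $H_0$ is a copy of that of $\fA$ on $H$. By Lemma \ref{lem:skew}, $T$ therefore commutes with all of $\fA_{I^c}$. This gives the first claim, and also
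$$\psi(w^*yw)=\|wT^{1/2}\xi_0\|^2\le\|w\|^2\psi(y).\qedhere$$
\end{proof}

If $M$ is finite, let $E:M\to Z$ be its center-valued trace, and put $\tau=\psi\circ E$ and $\|x\|_2=\tau(x^*x)^{1/2}$. By its uniqueness, $E$ commutes with all automorphisms and with the conjugation. So $\tau$ is a faithful normal tracial state which is preserved by the symmetries. We write $\ff=\tau(\rho\,\cdot)$ with $\rho\in L^1(M,\tau)_+$. The spectral projections of $\rho$ are fixed by the symmetries.

\begin{lemma}\label{lem:finite}
Let $M$ be finite.
\begin{enumerate}
\item Every injection $\NN\to\NN$, with range $K$, induces a $\tau$-preserving isomorphism $M\to M_K$ which maps $R$ onto $R_K$.
\item An element $e\in M$ fixed by all finite permutations lies in $M_K$ for every infinite $K$. In particular it is fixed by all symmetries.
\item If $M$ is of type II$_1$, then such an element is central, and $\ff=\ff\circ E$.
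\end{enumerate}
\end{lemma}

\begin{proof}
(1) holds because $\tau$ is faithful, normal and exchangeable. For (2), approximate $e$ in $\|\cdot\|_2$ by a polynomial, and move the indices of this polynomial into $K$ by a finite permutation.

For (3) we apply Lemma \ref{lem:compress} to the invariant state $\tau$, whose GNS algebra is isomorphic to $M$. By weak continuity, $\tau(wyw')=\tau(ww'y)$ for $y\in M_I$ and $w,w'\in M_{I^c}$. Let $I$ be the set of even or of odd numbers. By (2) we may take $y=e$ and $w=[e,w']^*$, and get $[e,w']=0$. So $e$ is central. Applied to the spectral projections of $\rho$, this gives $\ff=\ff\circ E$.
\end{proof}

\section{Invariance under partial conjugations implies\\ commutation, random matrices or freeness}

\subsection{The properly infinite case}
We begin with the known commuting case \cite{Sto,HP}. We include the short argument, because no particular tensor norm is given here.

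\begin{lemma}\label{lem:stormer}
If the $A_i$ commute with each other in $M$, then $\ff$ is a mixture of tensor distributions.
\end{lemma}

\begin{proof}
Put $m_n(a)=\frac1n\sum_{j\le n}a^{(j)}$. The inner product of $a^{(j)}\xi_0$ and $a^{(k)}\xi_0$ depends only on whether $j=k$, so $m_n(a)\xi_0$ is a Cauchy sequence. Also $\|[m_n(a),w]\|\to0$ for every polynomial $w$. Hence $m_n(a)$ converges strongly to some $m(a)\in Z$, and $m$ is a unital positive map. By exchangeability,
$$\ff(a_1^{(1)}\cdots a_k^{(k)})=\lim_n\ff\bigl(m_n(a_1)\cdots m_n(a_k)\bigr)=\ff\bigl(m(a_1)\cdots m(a_k)\bigr).$$
Now write $\ff$ as an integral of characters on the commutative $C^*$-algebra generated by $m(A)$.
\end{proof}

\begin{proposition}\label{prop:infinite}
If $M$ is properly infinite, then the $A_i$ commute with each other in $M$.
\end{proposition}

\begin{proof}
Let $z$ be a nonzero central projection of $M_{1^c}$. We first observe:
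\begin{itemize}
\item[$(*)$] For some cofinite $K\subset1^c$, a nonzero subrepresentation of $\fA_K$ on $zH$ is equivalent to a subrepresentation of the GNS representation of $\psi|_{\fA_K}$.
\end{itemize}
Indeed, choose a polynomial $w$ with $\eta=zw\xi_0\neq0$, and let $K$ consist of the indices $j\neq1$ which do not occur in $w$. For positive $y\in\fA_K$, Lemma \ref{lem:compress} gives $\la y\eta,\eta\ra\le\psi(w^*yw)\le\|w\|^2\psi(y)$. So the cyclic representation generated by $\eta$ has the required property.

The subrepresentation in $(*)$ generates a copy of a direct summand of $M$, which is properly infinite. Hence $zM_{1^c}$ is not finite. As $z$ was arbitrary, $M_{1^c}$ is properly infinite.

Let $H_1$ be the closure of $M_{1^c}\xi_0$. Let $e\in R_{1^c}$ be a projection such that $e$ and $1-e$ are both equivalent to $1$ in $R_{1^c}$. By (R1), $1-e=\sum_{k=1}^\infty p_k$ with mutually equivalent projections $p_k\in R_{1^c}$. For $k\neq l$ choose $v\in R_{1^c}$ with $v^*v=p_l$ and $vv^*=p_k$, and put
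$$u=\exp\bigl(\tfrac\pi2(v-v^*)\bigr)=1-p_k-p_l+v-v^*.$$
Then $u^*e=e$ and $p_ku=v$. For $a\in A_1$ and $\xi\in M_{1^c}\xi_0$, Lemma \ref{lem:extend} gives
$$\|p_k\,a\,e\xi\|=\|p_k\,uau^*\,e\xi\|=\|v\,a\,e\xi\|=\|p_l\,a\,e\xi\|.$$
These numbers are all equal and square summable, hence zero. So $(1-e)ae\xi=0$ for $\xi\in H_1$. Exchanging $e$ and $1-e$, we conclude that $ea\xi=ae\xi$.

Consider now the weakly closed algebra
$$S=\{y\in M_{1^c}\mid ya\xi=ay\xi\text{ for all $a\in A_1$, $\xi\in H_1$}\}.$$
Under an identification $R_{1^c}\cong M_2(R_{1^c})$, we have shown that $S$ contains
$$\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad\frac12\begin{pmatrix}1&v\\v^*&1\end{pmatrix}\quad(v\text{ unitary}).$$
Thus $S=M_{1^c}$. It follows that the closed span of $A_1H_1$ is invariant under $M_{1^c}$ as well as under $A_1$, so it equals $H$. Finally, for $y\in M_{1^c}$, $a,a'\in A_1$ and $\xi\in H_1$,
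$$ya\,a'\xi=aa'y\xi=ay\,a'\xi.$$
So $A_1$ commutes with $M_{1^c}$, and the permutations give the same for every $A_i$.
\end{proof}

\subsection{The finite type I case}
Here we use half of the variables to fix a basis, in which the other half become classical random matrices.

\begin{proposition}\label{prop:typeI}
If $R\cong L^\infty(\Omega,M_N(\FF))$, then $\ff$ is a mixture of matrix distributions with these $N$ and $\FF$.
\end{proposition}

\begin{proof}
Let $K$ be the set of even numbers. By Lemma \ref{lem:finite}(1), $R_K$ contains a unital $\KK$-subalgebra $D$ which is $*$-isomorphic to $M_N(\FF)$. Evaluation at almost any point of $\Omega$ is a unital $*$-homomorphism $D\to M_N(\FF)$. It is injective since $D$ is simple, and bijective by dimension. We may thus identify $R$ with $L^\infty(\Omega,D)$, in such a way that $D$ consists of the constant functions.

The real scalar functions are exactly the selfadjoint central elements of $R$. We equip $\Omega$ with the probability measure given by $\ff$. By the Radon--Nikodym theorem there is a random state $\omega$ on the finite-dimensional complex span $D_\CC\subset M$ of $D$ such that
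\begin{equation}\label{eq:omega}
\ff(fy)=\EE[f\,\omega(y)]\qquad(f\in L^\infty(\Omega),\ y\in D_\CC).
\end{equation}
The $j$-th copy of $A^\KK$ defines a random element $X_j$ of the compact metrizable space of unital $\KK$-linear $*$-homomorphisms $A^\KK\to D$.

Let $\beta$ be either a finite permutation of the odd indices, or $\alpha_{j,h}$ with $j$ odd and $h\in D$ skew. Then $\beta$ fixes $D$ pointwise and restricts to a measure preserving automorphism of $L^\infty(\Omega)$. So it acts on $R$ by acting on the coefficients with respect to a real basis of $D$, and by \eqref{eq:omega} it fixes the functions $\omega(y)$. Therefore the law of $(\omega,X_1,X_3,X_5,\dots)$ is invariant under finite permutations of the $X_j$, and under conjugation of a single $X_j$ by any $g\in G$.

By de Finetti's theorem the odd $X_j$ are i.i.d.\ with law $\Lambda$, given $(\omega,\Lambda)$. Changing $X_1$ does not change $\Lambda$. So $(\Lambda,X_1)$ and $(\Lambda,gX_1g^*)$ have the same law, which means that $\Lambda$ is almost surely invariant under $g$. Using a countable dense subset, we see that $\Lambda$ is almost surely $G$-invariant.

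For a polynomial $w$ in the odd variables, $\EE[X(w)\mid\omega,\Lambda]$ then commutes with $G$. In the formula $\ff(w)=\EE[\omega(X(w))]$ we may thus replace $\omega$ by its $G$-average, which is a convex combination of at most two extreme invariant states. Now $D_\CC=M_n(\CC)$, except when $\KK=\RR$ and $\FF=\CC$. In that case $D_\CC=M_N(\CC)\oplus M_N(\CC)$, and the two summands give the matrix distributions of the $X_j$ and of their entrywise conjugates. So the distribution of the odd variables, which is a copy of $\ff$, is a mixture of matrix distributions.
\end{proof}

\subsection{The type II$_1$ case}
We first have to separate commutation from freeness. The tool is the following lemma, whose proof is a variant of Herstein's arguments for Lie ideals \cite{Her}. We write $E_L$ for the $\tau$-preserving conditional expectation onto a von Neumann subalgebra $L$.

\begin{lemma}\label{lem:lie}
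Let $M$ be of type II$_1$. Let $L\supset Z$ be a von Neumann subalgebra with $[h,L]\subset L$ for all skew $h\in R$, and let $z$ be the largest central projection with $zM\subset L$. Then $(1-z)L\subset Z$.
\end{lemma}

\begin{proof}
Let $p\in R$ be a projection which is equivalent to $q=1-p$. We claim that every $c\in L\cap pMp$ satisfies $(1-z)c=0$. For $r\in pRq$ we have
$$c^*cr=c^*\,[c,r-r^*]\in L.$$
So $c^*cMq\subset L$, and hence $qM(c^*c)^2Mq\subset L$. The weakly closed span of the latter set is $z'qMq$, where $z'$ is the central support of $c$. In particular $z'p=z'-z'q\in L$. Repeating the first step with $z'p$ in place of $c$ gives $z'pMq\subset L$. This corner and its adjoint generate $z'M$. So $z'\le z$, as claimed.

Now let $x\in pMp$. For skew $h\in R$ the unitaries $e^{th}$ normalize $L$, so $E_L$ commutes with $\operatorname{Ad}e^{th}$. If $h\in qRq$, then $h$ commutes with $x$, and hence with $E_L(x)$. By Lemma \ref{lem:skew}, $E_L(x)$ commutes with all of $qMq$. Thus $E_L(x)q=qE_L(x)=\zeta q$ for some $\zeta\in Z$. Then $E_L(x)-\zeta\in L\cap pMp$, and the claim shows that $(1-z)E_L(x)$ is central.

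Using $4\times4$ matrix units in $R$, every element of $M$ is a sum of elements of such corners $pMp$. So $(1-z)E_L(M)\subset Z$.
\end{proof}

\begin{proposition}\label{prop:dichotomy}
Let $M$ be of type II$_1$. There is a projection $z\in Z\cap R$, fixed by all symmetries, such that the algebras $zA_i$ commute with each other, and $(1-z)(M_{i^c}'\cap M)\subset Z$ for all $i$.
\end{proposition}

\begin{proof}
Let $L_n=M_{(n,\infty)}'\cap M$, and let $L$ be the weak closure of the increasing union of the $L_n$. Take $w\in\fA_{[1,n]}$ and put $c=E_{L_n}(w)$.

Let $K\subset(n,\infty)$ be infinite. By Lemma \ref{lem:finite}(1) there is a $\tau$-preserving isomorphism $\theta:M\to M_{[1,n]\cup K}$ which fixes $w$ and maps $M_{(n,\infty)}$ onto $M_K$. The expectation of $w$ onto a relative commutant $Q'\cap M$ is the element of least norm in the $\|\cdot\|_2$-closed convex hull of the conjugates of $w$ by the unitaries of $Q$. Therefore $\theta(c)=E_{M_K'\cap M}(w)$. Since $L_n\subset M_K'\cap M$, we have $c=E_{L_n}(\theta(c))$. But $\|c\|_2=\|\theta(c)\|_2$, and so
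\begin{equation}\label{eq:local}
c=\theta(c)=E_{M_K'\cap M}(w)\in M_{[1,n]\cup K}.
\end{equation}
Taking $K=(m,\infty)$ and letting $m\to\infty$, we get in particular
\begin{equation}\label{eq:EL}
E_L(w)=c\in L_n.
\end{equation}

Now let $h\in\fA_{[1,n]}^\KK$ be skew and $j>n$. By \eqref{eq:local} with $j\notin K$, the symmetry $\alpha_{j,th}$ fixes $c$. As $c$ commutes with $A_j$, it also commutes with $e^{th}A_je^{-th}$. This holds for all $j>n$, so $e^{-th}ce^{th}\in L_n$, and differentiation gives $[h,E_L(w)]\in L$. Since $n$ was arbitrary, weak continuity shows that $[h,L]\subset L$ for all skew $h\in R$.

Let $z$ be given by Lemma \ref{lem:lie}. The algebra $L$ is preserved by the conjugation and by finite permutations. So $z\in R$, and by Lemma \ref{lem:finite}(2) it is fixed by all symmetries. For $w\in\fA_{[1,n]}$, equation \eqref{eq:EL} gives $zw=E_L(zw)=zE_L(w)\in L_n$. Hence the $zA_i$ commute. The last assertion follows from $M_{i^c}'\cap M\subset L_i\subset L$.
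\end{proof}

\begin{proposition}\label{prop:free}
Let $M$ be of type II$_1$, and suppose that $M_{i^c}'\cap M=Z$ for all $i$. Then $\ff$ is a mixture of free distributions.
\end{proposition}

\begin{proof}
Fix $i$. The plan is to average the infinitesimal invariance over a random $h$.

\emph{Step 1.} Given finitely many $x\in M$ and $\varepsilon>0$, there is a random unitary $v\in R_{i^c}$ such that, for all these $x$,
\begin{equation}\label{eq:random}
\bigl\|\EE[vxv^*]-E(x)\bigr\|_2<\varepsilon,\qquad
\bigl\|\EE[v^*xv^*]\bigr\|_2<\varepsilon,\qquad
\EE\bigl[\|E(xv^*)\|_2\bigr]<\varepsilon.
\end{equation}
To see this, consider the orbit of the tuple of the $x$ under simultaneous conjugation by the unitaries of $R_{i^c}$. The element of least norm in its $\|\cdot\|_2$-closed convex hull has entries in $M_{i^c}'\cap M=Z$, so it is the tuple of the $E(x)$. Hence some random unitary $v_0\in R_{i^c}$ with finitely many values satisfies the first inequality.

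By Lemma \ref{lem:finite}(1) and (R2), $R_{i^c}$ contains a unital copy of $M_d(\RR)$ with $d$ as large as we like. Let $g$ be Haar distributed in its orthogonal group and independent of $v_0$, and put $v=gv_0$. The first inequality persists, since $E(x)$ is central. Write any $y\in M$ as $\sum e_{kl}y_{kl}$, with $y_{kl}$ commuting with the matrix units. Then $\|y\|_2^2=\frac1d\sum\|y_{kl}\|_2^2$. From $\EE[g_{kl}g_{k'l'}]=\delta_{kk'}\delta_{ll'}/d$ we get
$$\EE[g^*yg^*]=\frac1d\sum_{k,l}e_{kl}y_{lk},\qquad
\EE\bigl[\|E(yg^*)\|_2^2\bigr]=\frac1{d^3}\sum_{k,l}\|E(y_{kl})\|_2^2.$$
Apply this, for given $v_0$, to $y=xv_0^*$. It shows that the second and third quantities in \eqref{eq:random} are at most $\|x\|_2/d$.

\emph{Step 2.} For every $i$-word $w=y_0a_1y_1\cdots a_my_m$ we have
\begin{equation}\label{eq:SD}
\Sigma:=\sum_{k=1}^m\bigl(E(l_k)\,E(a_kr_k)-E(l_ka_k)\,E(r_k)\bigr)=0.
\end{equation}
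Let $w'$ be another $i$-word, let $v\in R_{i^c}$ be unitary, and put $h=v-v^*$. The symmetries $\alpha_{i,th}$ fix $v$, commute with $E$ and preserve $\tau$. Apply them to $wv^*E(w')$, take $\tau$, and differentiate at $t=0$. This gives
\begin{equation}\label{eq:parts}
\tau\bigl(\delta_h(w)\,v^*\,E(w')\bigr)=-\tau\bigl(E(wv^*)\,E(\delta_h(w'))\bigr).
\end{equation}
Now choose $v$ as in Step 1, for the elements $w$, $a_kr_k$ and $r_k$, and take expectations. Since $\|h\|\le2$, the right side is $O(\varepsilon)$. On the left side,
$$\delta_h(w)v^*=\sum_k\bigl(l_k\cdot h\,a_kr_k\,v^*-l_ka_k\cdot h\,r_k\,v^*\bigr),$$
and $\EE[hxv^*]=\EE[vxv^*]-\EE[v^*xv^*]$ is within $2\varepsilon$ of $E(x)$. Letting $\varepsilon\to0$, we obtain $\tau(\Sigma w')=\tau(\Sigma E(w'))=0$. The $i$-words span a weakly dense subspace of $M$, so $\Sigma=0$.

\emph{Step 3.} Equation \eqref{eq:SD} is a center-valued form of the vanishing of Voiculescu's liberation gradient, which characterizes freeness \cite{Voi2}. Here is the argument. The equation is $Z$-multilinear, so it holds for letters from the algebras $B_1=\operatorname{span}ZA_i$ and $B_2=\operatorname{span}ZM_{i^c}$. We show by induction on $n$ that $E(w_1\cdots w_n)=0$ if the $w_k$ come alternately from $B_1$ and $B_2$ and satisfy $E(w_k)=0$. The case $n=1$ is trivial.

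If $n\geq3$ is odd, move $w_1$ to the end by traciality, and split $w_nw_1$ into its central and its centered part. This leaves alternating words of lengths $n-2$ and $n-1$. If $n=2m$, we may assume by traciality that the word is $w=a_1y_1\cdots a_my_m$. All $l_k$ with $k\ge2$ and all $l_ka_k$ are then shorter nonempty alternating words, while $l_1=1$. So \eqref{eq:SD} reduces to $E(w)=0$.

\emph{Step 4.} The $C^*$-algebra generated by $E(\fA)$ is $C(Y)$ for a compact metrizable space $Y$. For $s\in Y$, the functional $\tau_s=E(\cdot)(s)$ is a tracial state on $\fA$. By Step 3, each $A_i$ is free from $\fA_{i^c}$ with respect to $\tau_s$. So $\tau_s$ is the free product of its restrictions $\tau_{s,i}$ to the $A_i$. Let $P$ be the measure on $Y$ given by $\ff$. By Lemma \ref{lem:finite}(3),
$$\ff=\int_Y\tau_{s,1}*\tau_{s,2}*\cdots\,dP(s).$$
Finite permutations commute with $E$ and preserve $\ff$. Hence $(\tau_{s,i})_{i\in\NN}$ is, under $P$, an exchangeable sequence of random tracial states on $A$. The classical de Finetti theorem finishes the proof.
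\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Mixtures of basic distributions are invariant by Proposition \ref{prop:easy}. For the converse we reduced in Section 4 to three cases. The properly infinite case follows from Proposition \ref{prop:infinite} and Lemma \ref{lem:stormer}, and the finite type I case from Proposition \ref{prop:typeI}. In the type II$_1$ case we cut by the projection $z$ of Proposition \ref{prop:dichotomy}, and apply Lemma \ref{lem:stormer} to $zM$ and Proposition \ref{prop:free} to $(1-z)M$.

Uniqueness is Proposition \ref{prop:unique}. That proposition also shows that the mixing measure of a dissociated invariant state is a point mass. So the basic distributions are exactly the dissociated invariant states, and these form a compact set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $A=C[-1,1]$. The tensor distributions are then the matrix distributions with $N=1$. Every real symmetric matrix commutes with a reflection, so an $SO(N)$-invariant law on such matrices is $O(N)$-invariant. Hence $\EE[X(w)]$ is a scalar also for $G=SO(2)$, and $\omega$ can always be replaced by $\tr$.
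\end{proof}

\begin{corollary}\label{cor:factor}
Suppose that the selfadjoint contractions $(x_i)_{i\in\NN}$ generate a factor in the GNS representation of their joint distribution. Then condition \textnormal{(a)} of Theorem \ref{thm:main} holds if and only if they are free and identically distributed.
\end{corollary}

\begin{proof}
A free and identically distributed sequence satisfies (a) by Proposition \ref{prop:easy}. Conversely, assume (a). Then $\ff$ is the expectation of a random trace, which is either a free product or the distribution of a sequence of matrices $X_i$ of one size. A factorial trace is extreme among the tracial states, so $\ff$ itself has one of these two forms. In the second case $\tr((X_i-X_j)^2)$ has the same value for all $i\neq j$, and by compactness this value is $0$. Then the $x_i$ coincide and generate an abelian factor. So they are scalars, and trivially free.
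\end{proof}

\section{A weaker symmetry admits\\ also Clifford variables}

We return to selfadjoint contractions $x_i$. The \emph{Jordan polynomials} are the real polynomials obtained from $1$ and the $x_i$ by linear combinations and the product $a\circ b=\frac12(ab+ba)$. If one regards the $x_i$ as observables, then the natural generators of symmetries are the commutators of Jordan polynomials, because
\begin{equation}\label{eq:inner}
[[a,b],x]=4\bigl(a\circ(b\circ x)-b\circ(a\circ x)\bigr)
\end{equation}
involves only the Jordan product.

Let $\gamma_1,\gamma_2,\dots$ be the anticommuting selfadjoint unitary generators of the Clifford algebra. Its canonical trace vanishes on nonempty products of distinct generators. The \emph{Clifford distributions} are the joint distributions, under the expected canonical trace, of the following sequences of contractions:
\begin{itemize}
\item $x_i=s_i+\sum_{k=1}^d\xi_{ik}\gamma_k$, where $2\le d<\infty$ and the $(s_i,\xi_i)\in\RR\times\RR^d$ are i.i.d., with a law invariant under rotations of $\xi_i$;
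\item $x_i=s_i+r_i\gamma_i$, where the $(s_i,r_i)\in\RR\times\RR_+$ are i.i.d.\ (the fermionic case).
\end{itemize}

\begin{theorem}\label{thm:jordan}
For an infinite sequence of selfadjoint contractions in a unital $C^*$-algebra with a state, the following are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The joint distribution is invariant under finite permutations, and under each substitution $x_i\mapsto e^{[a,b]}x_ie^{-[a,b]}$, where $a,b$ are Jordan polynomials in the $x_j$, $j\neq i$.
\item The joint distribution is a mixture of Clifford distributions and of the distributions in Theorem \ref{thm:main}\textnormal{(b)}.
\end{enumerate}
\end{theorem}

We use the following structure theorem; see \cite[Chapters 5 and 6]{HS} and \cite{Sta}. A weakly closed unital Jordan algebra of selfadjoint operators on a separable Hilbert space is canonically a direct sum of two kinds of parts. One part has no summand of type I$_2$, and is \emph{reversible}: with $a_1,\dots,a_n$ it contains $a_1\cdots a_n+a_n\cdots a_1$. The other parts, those of type I$_2$, have the form $L^\infty(\Omega,\RR1\oplus V_d)$ with $2\le d\le\infty$. Here $V_d$ is the real Hilbert space of dimension $d$, and $v\circ v'=\la v,v'\ra1$. The units of the parts, and the scalar functions, commute with the whole algebra.

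\begin{lemma}\label{lem:commutators}
Let $\KK=\RR$, and suppose that $R$ is generated by $R_\sa$ as a weakly closed real algebra. Then $[R_\sa,R_\sa]$ and the central skew elements span a weakly dense subspace of the skew part of $R$. If $M$ is properly infinite, the commutators suffice.
\end{lemma}

\begin{proof}
Let $f$ be a weakly continuous real functional on $R$ which vanishes on $R_\sa$ and on $[R_\sa,R_\sa]$. The commutator of a selfadjoint and a skew element is selfadjoint. So $f(ax)=f(xa)$ for all $a\in R_\sa$ and $x\in R$, and therefore $f$ is tracial. Its complex linear extension to $M$ vanishes on the properly infinite part, and factors through the center-valued trace on the finite part. Both claims now follow from the Hahn--Banach theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:jordan}]
For (b)$\Rightarrow$(a) only the Clifford distributions have to be checked. Jordan polynomials take values in the span of $1$ and the $\gamma_k$. For $d<\infty$, conjugation by $e^{[a,b]}$ rotates $\xi_i$ by a rotation which depends only on the other variables. In the fermionic case $[a,b]$ is quadratic in the $\gamma_j$, $j\neq i$, and so commutes with $x_i$.

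Assume (a). Form $\psi$, $M$ and $R$ as in Section 4, with $\KK=\RR$. Let $J\subset R_\sa$ and $J_I$ be the weak closures of the Jordan polynomials in all variables, and in those indexed by $I$. The proof of Lemma \ref{lem:extend} gives \eqref{eq:inf}, and automorphisms $\alpha_{i,h}$, for all $h$ in the weakly closed real span of $[J_{i^c},J_{i^c}]$. By \eqref{eq:inner} these automorphisms preserve $J$, as do the permutations. So we may treat the parts of $J$ separately. Note that parts (1) and (2) of Lemma \ref{lem:finite} need only exchangeability.

\emph{Case 1: $J$ has no part of type I$_2$.} By reversibility $J$ contains all selfadjoint real polynomials, so $J=R_\sa$. We show that \eqref{eq:inf} holds for all skew $h\in R_{i^c}$. Then $\ff$ is $\RR$-invariant, and Theorem \ref{thm:main} applies. We may assume that $M$ is finite or properly infinite.

If $M$ is finite, then $J_{i^c}=(R_{i^c})_\sa$ by Lemma \ref{lem:finite}(1). By Lemma \ref{lem:commutators} it remains to consider $h$ in the center of $M_{i^c}$. For such $h$ we have $\delta_h(w)=[h,w]$. The densities of $\ff$ and $\psi$ are affiliated with $M_{i^c}$ by Lemma \ref{lem:finite}(2), so they commute with $h$, and \eqref{eq:inf} follows.

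Let $M$ be properly infinite. By Lemma \ref{lem:commutators}, the commutators of Jordan polynomials span a weakly dense subspace of the skew part of $R$. So the proofs of Lemma \ref{lem:compress} and of the statement $(*)$ in Proposition \ref{prop:infinite} remain valid. In particular $M_{1^c}$ is properly infinite.

Suppose that $J_{1^c}$ has a nonzero part of type I$_2$, with unit $z$. On $zH$ all Jordan polynomials in $x_2,x_3,\dots$ satisfy $[[a,b]^2,c]=0$, because $[v,v']^2=4(\la v,v'\ra^2-|v|^2|v'|^2)$. By $(*)$, polarization and weak continuity, this identity holds for all $a,b,c\in R_\sa$ in some nonzero summand of $M$. But $R$ contains a unital copy of $M_4(\RR)$, and there the identity fails for $a=e_{11}$, $b=e_{12}+e_{21}$, $c=e_{13}+e_{31}$. Hence $J_{1^c}$ is reversible and equals $(R_{1^c})_\sa$. Lemma \ref{lem:commutators} now gives \eqref{eq:inf} for $i=1$, and the permutations give it for all $i$.

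\emph{Case 2: $J=L^\infty(\Omega,\RR1\oplus V_d)$ with $d<\infty$.} Then $M$ is a finitely generated module over its center, hence finite. Let $K$ be the set of even numbers. By Lemma \ref{lem:finite}(1), $J_K$ contains $d$ anticommuting selfadjoint unitaries $\gamma_1,\dots,\gamma_d$. At almost every point they form an orthonormal basis of $V_d$. So $x_j=s_j+\sum_k\xi_{jk}\gamma_k$, with coefficients in $L^\infty(\Omega)$.

We now argue as in Proposition \ref{prop:typeI}. Formula \eqref{eq:omega} defines a random state $\omega$ on the Clifford algebra with $d$ generators. The permutations of the odd indices fix the $\gamma_k$, and so do the $\alpha_{j,h}$ with $j$ odd and $h$ in the span of the $[\gamma_k,\gamma_l]$. Hence the joint law of $\omega$ and the odd $(s_j,\xi_j)$ is invariant under permutations, and under rotations of a single $\xi_j$. So these pairs are conditionally i.i.d., with an $SO(d)$-invariant law. Such a law is also $O(d)$-invariant. The only $O(d)$-fixed elements of the Clifford algebra are the scalars, so $\omega$ may be replaced by the canonical trace.

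\emph{Case 3: $J=L^\infty(\Omega,\RR1\oplus V_\infty)$.} Equip $\Omega$ with the measure given by $\ff$, and write $x_j=s_j+v_j$. This splitting is respected by the automorphisms of $J$. Since the $x_j$ generate $J$, the $v_j$ almost surely span an infinite-dimensional space. Apply the Gram--Schmidt procedure to $v_2,v_3,\dots$, and let $\eta\in\ell^2$ be the sequence of inner products of $v_1$ with the resulting orthonormal sequence.

Let $\mathcal F$ be the $\sigma$-algebra generated by the $\la v_j,v_k\ra$ with $j,k\ge2$. Let $h$ be a rational combination of the $[x_j,x_k]=[v_j,v_k]$ with $j,k\ge2$. Then $\alpha_{1,h}$ fixes the $\mathcal F$-measurable functions, and acts on $\eta$ by an $\mathcal F$-measurable rotation. At almost every point, the closure of these countably many rotations contains the rotation group of the first $n$ coordinates, for every $n$. So all coordinates of $\eta$ have the same conditional law given $\mathcal F$. As they tend to $0$, we get $\eta=0$. Thus $v_1$ is orthogonal to the other $v_j$, and by exchangeability all the $v_j$ anticommute.

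Put $r_j=|v_j|$. Every polynomial in the $x_j$ is a linear combination of products $\prod_{j\le n}f_j(s_j,r_j)v_j^{\epsilon_j}$, with real polynomials $f_j$ and $\epsilon_j\in\{0,1\}$. Suppose that $\epsilon_k=1$. Without changing the value of $\ff$, we can replace the $k$-th factor by
$$\frac1m\sum_{j=n+1}^{n+m}f_k(s_j,r_j)\,v_j,$$
which has norm $O(m^{-1/2})$. So $\ff$ vanishes on this product. Therefore $\ff$ is the distribution of $(s_j+r_j\gamma_j)_{j\in\NN}$, and it remains to apply de Finetti's theorem to the exchangeable sequence $(s_j,r_j)$.
\end{proof}

\begin{remark}
All our theorems need infinitely many variables. Fix $n\ge2$. Take independent uniformly distributed unit vectors $v_1,\dots,v_n\in\CC^n$, and condition them on the event
$$|\det(v_1,\dots,v_n)|^2>1-\tfrac1n.$$
Let $p_i$ be the projection onto $\CC v_i$, and let $\ff$ be the expected normalized trace. A unitary in the unital algebra generated by the $p_j$, $j\neq i$, preserves the span of the corresponding $v_j$. So it does not change the distance of $v_i$ from this span, and partial conjugations preserve $|\det|$. Hence $p_1,\dots,p_n$ are exchangeable and invariant under all partial conjugations, even with complex coefficients.

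However, $|\det|^2\le1-|\la v_1,v_2\ra|^2$, and therefore
$$\ff(p_1p_2)=\tfrac1n\,\EE\bigl[|\la v_1,v_2\ra|^2\bigr]<\tfrac1{n^2}=\ff(p_1)^2.$$
Each distribution $\chi$ in our lists satisfies $\chi(x_1x_2)=\chi(x_1)^2$, so every mixture of them satisfies $\ff(x_1x_2)\ge\ff(x_1)^2$. Thus $p_1,\dots,p_n$ are not distributed like the first $n$ terms of such a mixture.
\end{remark}

\end{document}
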